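# On the Power of Coarse Difficulty Estimates in LLM-Assisted Proof Search

Claude

*Autonomous unpublished manuscript*

## Abstract

How well must an LLM judge difficulty in order to steer a proof search? In the prover–decomposer model of Anonymous (2026), estimates within a factor $\alpha$ give competitive ratio $(H+1)\alpha^{2H}$ at height $H$. This is exponential for every fixed $\alpha>1$.

We remove the exponential when the decomposer is *competent*: its proposals have boundedly many subgoals, and wherever decomposition is needed, it proposes a step that the optimal policy would accept with probability at least $1/m$. Fix $\alpha>1$ and $m$. If these steps also make every subgoal easier by a constant factor, a lookahead harness has expected cost $\mathrm{OPT}\cdot\mathrm{polylog}(\mathrm{OPT})$, with no height bound. Without this balance condition, its ratio is $\exp(O(\sqrt H))$.

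We also prove nearly matching lower bounds for all algorithms. Suppose each statement has at most $m\ge3$ distinct proposals, each with at most two subgoals. Then the optimal ratio is $\exp(2\sqrt{H\ln\alpha\ln m})$, up to factors polynomial in $H$. When the accepted steps halve the difficulty, the optimal power of $\log\mathrm{OPT}$ lies between $(2\log_2m-2)\ln\alpha$ and $\max\{1,(2\log_2m+1)\ln\alpha\}$.

## 1 Introduction

Can a model that misjudges difficulty by a factor of two guide the search for a long proof? Anonymous (2026) made this question precise. In their framework, a harness samples decompositions of a statement, chooses among them, and pays for every proof attempt. They show that unguided search can cost $\Omega(m^{H-1})$ when each of $H$ levels offers $m$ alternatives, and they identify difficulty estimation as the ability that overcomes this barrier.

Their guarantee, however, needs nearly perfect estimates. Their *value-guided search* commits to the best-looking proposal at every statement. Each commitment can increase the remaining work by a factor $\alpha^2$, so the bound is polynomial only when $\alpha=1+O(\log H/H)$. For a judge of fixed accuracy, one exponential replaces another. They ask whether a better guided algorithm can improve the dependence on height.

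Our starting point is that the factor $\alpha^2$ is paid once per commitment, however many levels the commitment covers. A harness can sketch several levels of a proof, judge the sketch by its unfinished parts, and only then commit. Deeper sketches cost more, but a hard statement can afford a deep sketch, since proving it will be expensive anyway.

**Our Contribution.** We give a harness, *staged lookahead*, for instances with a competent decomposer (Section 3.2). The estimates satisfy only the worst-case accuracy condition of Anonymous (2026), so their errors may be persistent and adversarial.

In the *balanced setting*, acceptable decompositions reduce difficulty by a constant factor. The harness spends about as much on planning a subproblem as that subproblem is estimated to cost. Errors then compound only $O(\log\log\mathrm{OPT})$ times, and the total cost is nearly linear in OPT for every fixed $\alpha$.

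In the *bounded-height setting*, we assume no balance. The harness commits $O(\sqrt H)$ times along any path, and a lower bound shows that the resulting rate is optimal.

The table gives worst-case competitive ratios for competent decomposers with at most $m\ge3$ distinct proposals per statement and at most two subgoals per proposal. Both $\alpha>1$ and $m$ are fixed.

| | Height at most $H$ | Halving steps, any height |
|---|---|---|
| Value-guided search, lower bound | $\Omega(\alpha^{2H})$ | $\mathrm{OPT}^{2\log_2\alpha-o(1)}$ |
| Staged lookahead, upper bound | $O(H^{3/2})\,e^{2\sqrt{H\ln\alpha\ln m}}$ | $(\log\mathrm{OPT})^{\max\{1,(2\log_2m+1)\ln\alpha\}+o(1)}$ |
| Every algorithm, lower bound | $\Omega(H^{-1})\,e^{2\sqrt{H\ln\alpha\ln m}}$ | $\Omega\big((\log\mathrm{OPT})^{(2\log_2m-2)\ln\alpha}\big)$ |

The upper bounds also hold with arbitrarily many distinct proposals, after multiplying $m$ by a constant. In both settings the controlling quantity is the product $\ln\alpha\cdot\ln m$. To leading order, improving the decomposer and improving the judge are interchangeable.

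## 2 Related Work

From Anonymous (2026) we take the model, the description of the optimal policy, and the stopping rule that we use at the root. Our lower bounds stack many copies of their hidden-leaf construction, modified so that it survives accurate estimates.

### 2.1 Heuristic Search and Lookahead

Repeatedly extending the cheapest partial solution of an AND/OR tree is the AO\* algorithm (Nilsson, 1980). Expanding all leaves of the selected partial proof at once comes from HyperTree Proof Search (Lample et al., 2022). Alternating bounded lookahead with commitment is the principle of real-time search (Korf, 1990). Our harness combines these ideas. What we add are the schedules, the competitive analysis, and the lower bounds.

A\* can take exponential time under constant relative error (Pearl, 1984; Dinh et al., 2012). We need not find a nearly shortest proof, so we can accept a longer proof in exchange for less search. DePavia et al. (2024) study the search for a single goal in a tree under relative errors, where the ratio is linear in the number of vertices.

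### 2.2 Value Guidance for Language Models

Rohatgi et al. (2025), building on Sinclair & Jerrum (1989), use backtracking to prevent error amplification in guided generation. Zhu & Lu (2026) analyze sequential Monte Carlo under small Bellman error. These works sample a single sequence using estimates of its expected reward. Our estimates concern remaining work, and a step can create several obligations.

Among practical systems, LEVER (Jain et al., 2026) adapts AO\* to cost-aware search with sampled decompositions. Zhang et al. (2026) rank decompositions by estimated difficulty and argue for balanced subgoals.

## 3 Preliminaries and Problem Formulation

We use the stochastic model of Anonymous (2026). The task is to certify a target $r$ that is not initially certified. At a revealed, uncertified statement $a$, three operations are available at unit cost:

1. A **direct attempt** certifies $a$ with probability $q_a$.
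2. A **decomposition call** reveals a set of statements $A\sim Q_a$.
3. A **conditional attempt** for a revealed $A$ proves that $A$ implies $a$ with probability $q_{a,A}$. This certifies $a$ once all of $A$ is certified.

Outcomes are independent, verification is sound and free, and distinct occurrences of subproblems share no proofs. We set $q_{a,\emptyset}=q_a$. A *terminal* statement has only the empty decomposition. The *full height* is the largest number of initially uncertified statements in a chain of nested subproblems.

Let $V(a)$ be the least expected cost of certifying $a$ for an oracle that knows all the probabilities, and let $\mathrm{OPT}=V(r)\ge1$. The *ratio* of an algorithm is its expected cost divided by OPT. As in the original model, there is no infinite chain, and sampled decompositions have finite completion cost.

### 3.1 Routes and Scores

A *route* at $a$ is a pair $R=(a,A)$, and the *direct route* is $(a,\emptyset)$. The *subgoals* of $R$ are the members of $A$ that are not initially certified. Its completion cost is

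$$X(R)=\frac1{q_{a,A}}+\sum_{b\text{ subgoal of }R}V(b)\ \ge 1. \tag{3.1}$$

When a route becomes available, the algorithm receives a fixed *score* $s(R)$ with

$$X(R)/\alpha\le s(R)\le\alpha X(R). \tag{3.2}$$

**Fact 3.1** (Anonymous, 2026, Theorem 5.2). *Let $\rho_a$ solve $\mathbb E_{A\sim Q_a}[(\rho_a-X(a,A))^+]=1$. Then $V(a)=\min\{1/q_a,\rho_a\}$. An optimal policy proves $a$ directly if $1/q_a\le\rho_a$. Otherwise it completes the first sampled route with $X\le\rho_a$.*

### 3.2 Competent Decomposers

A route $R$ at $a$ is *good* if $X(R)\le V(a)$. For $\beta\in(0,1)$, it is *$\beta$-good* if, in addition, each subgoal $b$ has $V(b)\le\beta V(a)$.

**Definition 3.2.** Let $m\ge2$ and $w\ge1$ be integers.

- An instance is *$(m,w)$-competent* if every route has at most $w$ subgoals and, at every uncertified statement, either the direct route is good or a call returns a good route with probability at least $1/m$.
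- It is *$\beta$-balanced* if the same holds with "$\beta$-good" in place of "good".
- It is a *menu instance* if each $Q_a$ has at most $m$ possible outputs.

By Fact 3.1, the probability condition says that the oracle expects to make at most $m$ calls at any statement. The remaining proposals may be arbitrarily expensive or unbalanced.

We define the *width* by

$$M=m\ \text{ for menu instances},\qquad M=\lceil2m\ln(2w)\rceil\ \text{ in general}.$$

Throughout, $\alpha>1$, and hidden constants depend only on $\alpha,m,w,\beta$. Unlike value-guided search, our algorithm is given these parameters and is told which width applies. In Section 4.3 it is also given $H$.

## 4 Staged Lookahead

We first show how to advance many levels while losing the factor $\alpha^2$ only once. We then choose how far each such stage should go.

### 4.1 A Single Stage

A stage starts from a route $R_0$, at depth $0$, and has a depth limit $k\ge1$ and a tolerance $\eta\in(0,1]$. To *open* a route at depth $i<k$ is to list *options*, at depth $i+1$, for each of its subgoals. The options of a subgoal are its direct route and the results of $N$ decomposition calls.

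In general we take $N=M$ and treat repeated outputs as separate options, to be explored with independent samples. On menu instances we take $N=\lceil m(k+1)\ln(2w)\rceil$ and merge repeated outputs. Either way, a subgoal has at most $M$ sampled options.

The stage stops at routes called *exits*, defined by one of two rules.

- **Depth rule.** The exits are the routes at depth $k$. Put $\sigma=1/\alpha$.
- **Score rule with threshold $\tau$.** The exits are the routes with score at most $\tau$. Any other route at depth $k$ is *barred*. Put $\sigma=\tau$.

Under both rules, a route that is not an exit has score at least $\sigma$.

A *plan* is a tree of routes rooted at $R_0$ that selects one option for every subgoal of each opened route it contains. Its unopened routes are its *tips*. Its *price* is infinite if a tip is barred, and otherwise is

$$\Phi=\sum_{R\text{ tip}}s(R)+\frac\eta k\sum_{R\text{ opened}}s(R).$$

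The second sum controls the cost of the conditional proofs, which have no estimates of their own. A cheapest plan is computed bottom-up, breaking ties at each subgoal by list order.

> **Stage$(R_0)$**
>
> (1) **Run a trial.** Start with $R_0$ unopened, and repeat the following. Find the cheapest plan. If its price exceeds $\theta=\alpha^2(1+\eta)s(R_0)$, the trial fails. Otherwise, if all its tips are exits, the trial returns it. Otherwise, open every tip of the plan that is not an exit.
>
> (2) **Repeat.** Run $L=\lceil\log_2(\alpha^2/\eta)\rceil$ independent trials. If all fail, continue until one returns. Keep the cheapest returned plan.
>
> (3) **Commit.** For each opened route in this plan, repeat its direct or conditional attempt until success. Output the tips.

Completing the output routes completes $R_0$.

**Lemma 4.1** (One loss per stage). *Let $X(R_0)<\infty$ in an $(m,w)$-competent instance. If the score rule is used, assume also that the instance is $\beta$-balanced and that $\alpha^2\beta^{k-1}s(R_0)\le\tau$. Then*

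$$\mathbb E\sum_{R\text{ output}}X(R)\le\alpha^2(1+\eta)^2X(R_0),\qquad \mathbb E[\text{cost}]=O\!\left(\frac k\eta\Big(1+\frac{M^k}\sigma\Big)\right)X(R_0).$$

The full lookahead tree can have $(wM)^k$ routes. The proof, in Appendix A, shows that a trial ends within $2M^k$ rounds, each of which opens $O(X(R_0)/\sigma)$ routes.

The harness runs $J$ stages according to a schedule of depths and exit rules.

> **Staged lookahead**
>
> (1) **Choose a first route.** Sample decompositions of $r$ until, after $t\ge0$ calls, some direct or sampled route has score at most $t+1$. Let $R_0$ be a route of least score, and set $F_0=\{R_0\}$.
>
> (2) **Run the schedule.** For $j=0,\dots,J-1$, run a stage on every route in $F_j$, with depth $k_j$, the $j$-th exit rule, and $\eta=1/J$. Let $F_{j+1}$ contain all the outputs.

Our schedules make $F_J$ empty, so the target ends up certified.

### 4.2 Balanced Decomposers

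Reducing scores from $\tau$ to $\tau'$ takes about $\log_{1/\beta}(\tau/\tau')$ levels. Put $\nu=\log_{1/\beta}M$. The factor $M^k/\sigma$ in Lemma 4.1 is then about $(\tau/\tau')^\nu/\tau'$, which is constant when $\tau'=\tau^{\nu/(\nu+1)}$. Each affordable stage therefore shrinks the *logarithm* of the difficulty by a constant factor.

**Theorem 4.2** (Nearly linear cost). *Let*

$$\nu=\frac{\ln M}{\ln(1/\beta)},\qquad\gamma=\frac{2\ln\alpha}{\ln(1+1/\nu)}\le(2\nu+1)\ln\alpha,\qquad \ell=2+\ln\mathrm{OPT}.$$

*On every $\beta$-balanced $(m,w)$-competent instance, of any height, staged lookahead with the schedule of Appendix B.1 has expected cost*

$$O\big(\mathrm{OPT}\cdot\ell^{\max\{1,\gamma\}}\ln^2\ell\big).$$

The schedule depends on the first route's score and does not require knowledge of OPT.

### 4.3 Without Balance

Without balance, many levels can pass with no visible progress, so we use the depth rule. By stage $j$ the outstanding work may have grown by $\alpha^{2j}$, and looking $k_j$ levels ahead multiplies it by $M^{k_j}$. We shorten the lookahead over time so that this product stays constant.

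**Theorem 4.3** (Subexponential ratio). *On every $(m,w)$-competent instance of full height at most $H$, staged lookahead with the schedule of Appendix B.2 has expected cost*

$$O\Big(H^{3/2}\exp\big(2\sqrt{H\ln\alpha\ln M}\big)\Big)\cdot\mathrm{OPT}.$$

## 5 Lower Bounds

### 5.1 Why Lookahead Is Necessary

Competence and balance alone do not improve value-guided search. That algorithm applies the rule in step (1) of staged lookahead at every statement and completes the selected route recursively.

**Proposition 5.1.** *For every $\alpha>1$ and $H\ge2$, there is a $\frac12$-balanced $(2,2)$-competent menu instance of full height $H$, with $\mathrm{OPT}=\Theta(H2^H)$, on which value-guided search has ratio $\Omega(\alpha^{2H})$.*

### 5.2 Limits for Every Harness

The next two results cover all randomized algorithms, including those that backtrack or interleave unfinished routes.

**Theorem 5.2** (Tight height bound). *Fix $\alpha>1$ and $m\ge2$. For every sufficiently large $H$ and every algorithm, there is an $(m,2)$-competent menu instance of full height at most $H$ on which the ratio is*

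$$\Omega\Big(H^{-1}\exp\big(2\sqrt{H\ln\alpha\ln m}\big)\Big).$$

Together with Theorem 4.3, this determines the optimal ratio on competent menu instances up to a polynomial in $H$, for each fixed $w\ge2$.

**Theorem 5.3** (A polylogarithmic loss is necessary). *Fix $\alpha>1$ and $m\ge3$. For every algorithm, there are $\frac12$-balanced $(m,2)$-competent menu instances, with arbitrarily large OPT, on which the ratio is*

$$\Omega\big((\ln\mathrm{OPT})^{(2\log_2m-2)\ln\alpha}\big).$$

Both proofs hide a saving of a factor $\alpha^2$ in a tree whose scores reveal nothing about its location. The algorithm must either search the tree or give up the saving, in which case it meets further trees of the same kind. Appendix C gives the details.

## 6 Conclusion

With a competent decomposer, a judge of any fixed accuracy gives a subexponential ratio, and with a balanced one it gives nearly linear cost. The harness that achieves this commits rarely and, in the balanced case, plans further ahead on harder statements.

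Our bounds are asymptotic, and their constants depend on the parameters. Two gaps remain: the exact exponent in the balanced setting, and the constant factor between $m$ and $M$ for general decomposers. We also require every score to satisfy (3.2). It would be valuable to handle judges that are occasionally wrong by an unbounded factor.

## AI Declaration

This paper, including its proofs, was written by an AI system.

# Appendix

## A Proof of Lemma 4.1

Write $X_0=X(R_0)$. Under the score rule, "good" means $\beta$-good throughout this proof. To analyze one trial, draw in advance all options down to depth $k$.

**The samples contain a good plan.** Call a route *regular* if it is reached from $R_0$ through good options only. This includes $R_0$ itself.

Every regular route at depth $k$ is an exit. This is immediate under the depth rule. Under the score rule, let $b_1,\dots,b_k$ be the subgoals along its path. Then $V(b_1)\le X_0$ and $V(b_{i+1})\le\beta V(b_i)$. The route's score is therefore at most
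$$\alpha V(b_k)\le\alpha\beta^{k-1}X_0\le\alpha^2\beta^{k-1}s(R_0)\le\tau.$$

Call a regular route *viable* if it is an exit, or if it has depth less than $k$ and each of its subgoals has a good viable option. In particular, a regular direct route is viable. We claim that
$$\Pr[R_0\text{ is viable}]\ge\tfrac12. \tag{A.1}$$

For general instances, we show by induction from depth $k$ upward that any given regular route is viable with probability at least $1/2$ over the samples below it. Exits are viable. For another route, consider a subgoal $b$. If its direct route is good, that option is viable. Otherwise, each of its $M$ sampled options is independently good and viable with probability at least $1/(2m)$. So $b$ lacks such an option with probability at most $e^{-M/(2m)}\le1/(2w)$. A union bound over the subgoals completes the induction.

For menu instances, follow the first good option at each subgoal. This visits at most $w+\dots+w^k\le(2w)^k$ subgoals. Each lacks a good option with conditional probability at most $e^{-N/m}\le(2w)^{-k-1}$. A union bound gives (A.1).

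**A viable trial returns a cheap plan.** Suppose $R_0$ is viable. Choose a good viable option at each subgoal, stopping at exits, to obtain a tree $T$. By (3.1) and goodness, the children of any route in $T$ have total completion cost at most that route's own. Hence any set of routes in $T$, none an ancestor of another, has total completion cost at most $X_0$.

At any moment of the trial, cutting $T$ at its first unopened routes gives a plan with no barred tip. Its tips form a set of the kind just described. So do its opened routes at each of the depths $0,\dots,k-1$. Its price is thus at most
$$\alpha X_0+\frac\eta k\cdot k\alpha X_0=\alpha(1+\eta)X_0\le\theta.$$
The trial therefore never fails. Since the tree is finite, it returns a plan of price at most $\alpha(1+\eta)X_0$.

**The committed plan.** Every returned plan has price at most $\theta\le\alpha^3(1+\eta)X_0$. By (A.1), one of the first $L$ trials is viable except with probability at most $2^{-L}$. The committed plan therefore satisfies
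$$\mathbb E[\Phi]\le\alpha(1+\eta)(1+\alpha^22^{-L})X_0\le\alpha(1+\eta)^2X_0.$$
Its tips have total completion cost at most $\alpha\Phi$, which proves the first claim of the lemma.

The attempts for an opened route $R$ cost at most $X(R)\le\alpha s(R)$ in expectation. So step (3) has expected cost at most $\alpha(k/\eta)\mathbb E[\Phi]=O(k/\eta)X_0$.

**The cost of a trial.** A *round* is an iteration that opens routes. It *touches* $R$ if it opens $R$ or a descendant of $R$. Let $t_j$ be the largest possible number of rounds touching a route at depth $k-j$. Routes at depth $k$ are never opened, so $t_0=0$. We claim that
$$t_j\le2+Mt_{j-1}. \tag{A.2}$$

The first round touching $R$ opens it. After that, call a subgoal $b$ of $R$ *settled* if all tips of the cheapest subplan at $b$ are exits. This subplan depends only on the tree below $b$, and the cheapest plan uses it whenever it contains $R$. Thus nothing below a settled subgoal is opened, and it stays settled. On the other hand, every later round touching $R$ touches an option of *each* unsettled subgoal.

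If such later rounds exist, choose a subgoal $b$ that is unsettled at the start of the last one. It was unsettled in all of them, so each touches an option of $b$. The direct option is touched at most once. Each of the at most $M$ sampled options is touched at most $t_{j-1}$ times. This proves (A.2).

Every round touches $R_0$, so a trial has at most $t_k\le2M^k$ rounds. The routes opened in one round are tips of a plan of price at most $\theta\le2\alpha^3X_0$, and each has score at least $\sigma$. Opening one costs at most $wN=O(k)$. A trial therefore always costs $O(kM^kX_0/\sigma)$.

By (A.1), the expected number of trials is at most $L+2=O(1/\eta)$. Adding the cost of step (3) proves the second claim. □

## B Proofs of the Upper Bounds

**The first route.** Let $G$ be the index of the first good sample at $r$, continuing the sample sequence if necessary. Set $G=0$ if the direct route is good. Then $G$ is dominated by a geometric variable of mean $m$.

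A good route at $r$ has score at most $\alpha\,\mathrm{OPT}$, so step (1) stops after $t\le G+\alpha\,\mathrm{OPT}$ calls. Its expected cost is $O(\mathrm{OPT})$, and
$$X(R_0)\le\alpha(t+1)\le\alpha^2(G+2)\,\mathrm{OPT}. \tag{B.1}$$

**Composing stages.** Condition on $R_0$, and suppose every stage meets the hypotheses of Lemma 4.1. Stages use fresh samples and $\eta=1/J$, so
$$\mathbb E\sum_{R\in F_j}X(R)\le\alpha^{2j}(1+1/J)^{2j}X(R_0)\le e^2\alpha^{2j}X(R_0).$$
Writing $\sigma_j$ for the value of $\sigma$ in stage $j$, the expected cost of step (2) is
$$O\Bigg(J\sum_{j<J}\alpha^{2j}k_j\Big(1+\frac{M^{k_j}}{\sigma_j}\Big)\Bigg)X(R_0). \tag{B.2}$$

### B.1 Proof of Theorem 4.2

Let $\kappa=\nu/(\nu+1)$ and $x=\max\{1,\ln s(R_0)\}$. Let $I=\lceil\ln x/\ln(1/\kappa)\rceil$, so that $\kappa^Ix\le1$. Define
$$\tau_j=\exp(\kappa^jx)\quad(0\le j\le I),\qquad\tau_{I+1}=\frac1{2\alpha}.$$
The schedule has $J=I+1$ stages. Stage $j$ uses the score rule with threshold $\tau_{j+1}$ and depth
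$$k_j=1+\big\lceil\log_{1/\beta}(\alpha^2\tau_j/\tau_{j+1})\big\rceil.$$

Routes in $F_j$ have score at most $\tau_j$, so Lemma 4.1 applies. Every score is at least $1/\alpha>\tau_J$, so $F_J$ is empty.

For $j<I$, the identity $(1-\kappa)\nu=\kappa$ gives
$$M^{k_j}\le M^2(\alpha^2\tau_j/\tau_{j+1})^\nu=M^2\alpha^{2\nu}\tau_{j+1}.$$
For $j=I$, we have $\tau_I\le e$ and hence $k_I=O(1)$. Thus $M^{k_j}/\sigma_j=O(1)$ and $k_j=O(1+\kappa^jx)$ in every stage.

The definition of $I$ gives $\alpha^{2I}\le\alpha^2x^\gamma$. The sequence $\alpha^{2j}\kappa^jx$ is geometric, so its maximum over $0\le j\le I$ occurs at an endpoint and is at most $\max\{x,\alpha^{2I}\}$. Each summand of (B.2) is therefore $O(x^{\max\{1,\gamma\}})$. The expected cost given $R_0$ is
$$O\big((1+\ln x)^2\,x^{\max\{1,\gamma\}}\big)X(R_0).$$

By (B.1), $X(R_0)=O((G+2)\mathrm{OPT})$ and $x=O((G+2)\ell)$. Each moment of $G$ is bounded in terms of $m$, so averaging over $R_0$ proves the cost bound. The stated inequality for $\gamma$ follows from $\ln(1+u)\ge2u/(2+u)$ for $u\ge0$. □

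### B.2 Proof of Theorem 4.3

Put $\lambda=2\ln\alpha$ and $\Lambda=\sqrt{2\lambda H\ln M}=2\sqrt{H\ln\alpha\ln M}$. Use the depth rule with
$$J=\lceil\Lambda/\lambda\rceil,\qquad k_j=\Big\lceil\frac{\Lambda-\lambda j}{\ln M}\Big\rceil\quad(0\le j<J).$$
Each $k_j$ is positive, and
$$\sum_{j<J}k_j\ge\frac1{\ln M}\int_0^{\Lambda/\lambda}(\Lambda-\lambda u)\,du=H.$$
A route in $F_J$ would thus lie at least $H$ levels below $R_0$. This would give a chain of $H+1$ uncertified statements, so $F_J$ is empty.

We have $\alpha^{2j}M^{k_j}\le Me^\Lambda$ and $\sigma_j=1/\alpha$. Both $J$ and every $k_j$ are $O(\sqrt H)$. Hence (B.2) is $O(H^{3/2}e^\Lambda)X(R_0)$, and (B.1) gives $\mathbb E[X(R_0)]=O(\mathrm{OPT})$. □

## C Proofs of the Lower Bounds

### C.1 Towers

A *tower* is specified by a number $v_J\ge1$ and, for $0\le j<J$, integers $k_j\ge1$ and $0\le g_j\le k_j$. Put $n_j=2^{g_j}$. We define random statements of types $J,J-1,\dots,0$, and write $v_j$ for the value $V$ of a type-$j$ statement. The target has type $0$.

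A type-$J$ statement is terminal, with direct cost $1/q=v_J$. For $j<J$, a type-$j$ statement is the root of a *block* with levels $0,\dots,k_j$.

- A statement at level $i<k_j$ has no direct proof and has $m$ equally likely routes. Their conditional attempts always succeed.
- Each route has $u_i$ fresh subgoals at level $i+1$, where $u_i=2$ for $i<g_j$ and $u_i=1$ otherwise.
- At each such statement, one route is secretly *marked*, uniformly and independently. A statement is *live* if all routes leading to it within the block are marked, and *dead* otherwise. A route is live if its subgoals are.
- Statements at level $k_j$ are *leaves*. A dead leaf is an independent statement of type $j+1$. A live leaf is terminal, with direct cost $y_j=\max\{1,v_{j+1}/\alpha^2\}$.

Names of statements do not depend on the marks. By symmetry, neither does $v_j$.

**Lemma C.1.** *A tower is an $(m,2)$-competent menu instance of full height $1+\sum_jk_j$. It admits scores satisfying (3.2) that, at nonleaf statements of a block, depend only on the type and the level. Moreover,*
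$$n_jy_j\le v_j\le n_j\big(y_j+(m+1)k_j\big).$$
*If $g_j=k_j$ for all $j$, the tower is $\frac12$-balanced and $v_j\le n_j(y_j+m+1)$.*

*Proof.* Fix a block. Let $V_i^+$ and $V_i^-$ be the values of live and dead statements at level $i$. Live and dead routes at that level cost $X_i^\pm=1+u_iV_{i+1}^\pm$.

At the leaves, $V^+\le V^-\le\alpha^2V^+$. If these inequalities hold at level $i+1$, then $X_i^+\le X_i^-\le\alpha^2X_i^+$. Fact 3.1 gives
$$V_i^-=X_i^-+1,\qquad X_i^++1\le V_i^+\le\min\{X_i^++m,\ X_i^-+1\}. \tag{C.1}$$
So the inequalities hold at level $i$ too. The score $X_i^-/\alpha$ is therefore valid for all sampled routes at level $i$. We give direct routes their exact costs.

By (C.1), the marked route at a live statement is good, and so is every sampled route at a dead statement. At terminal statements the direct route is good. If $u_i=2$, the two subgoals of a route have equal values, so a good route is $\frac12$-good.

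Finally, (C.1) gives $u_iV_{i+1}^+\le V_i^+\le m+1+u_iV_{i+1}^+$. Hence $v_j-n_jy_j$ lies between $0$ and $m+1$ times the number of live nonleaf statements. That number is at most $k_jn_j$, and it is less than $n_j$ when $g_j=k_j$. □

An algorithm may abandon unpromising subproblems, so we bound its cost per unit of success probability. Define
$$z_J=v_J,\qquad z_j=\min\{m^{k_j}/4,\ n_jz_{j+1}\}.$$

**Lemma C.2.** *With the scores of Lemma C.1, any algorithm for a random type-$j$ statement, even one allowed to give up, satisfies*
$$\mathbb E[\text{cost}]\ge z_j\Pr[\text{the statement is certified}].$$

*Proof.* For type $J$, each operation succeeds with probability at most $1/v_J$, which gives the claim. Now assume it for type $j+1$. Let $S$ be the event that the root is certified, and let $\mathcal E$ be the event that a live leaf of its block is revealed. We bound two disjoint parts of the cost.

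*Calls at nonleaf statements of the block.* Attach an independent type-$(j+1)$ instance to every leaf, to be used if that leaf is dead. Fix these instances, all outcome streams, and the algorithm's coins. Only the marks in the top block remain random.

Consider the run in which every leaf behaves as dead, stopping it if its transcript becomes impossible. It reveals a fixed sequence of $n$ distinct leaves. The true run agrees with it until a live leaf is revealed.

Each leaf is live with probability $\varepsilon=m^{-k_j}$. Thus $\Pr[\mathcal E]\le\min\{1,n\varepsilon\}$, and the true run reveals the $i$-th leaf of the sequence with probability at least $1-(i-1)\varepsilon$. Summing over $i\le\min\{n,1/\varepsilon\}$, the expected number of revealed leaves is at least
$$\tfrac12\min\{n,1/\varepsilon\}\ge\frac{\Pr[\mathcal E]}{2\varepsilon}.$$
A call reveals at most two leaves. Averaging over what was fixed, these calls cost at least $(m^{k_j}/4)\Pr[\mathcal E]$ in expectation.

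*Operations at or below dead leaves.* Now condition only on the marks in the top block, and fix a dead leaf. Everything outside its subtree, including the scores, is independent of that subtree and can be simulated. The operations inside the subtree therefore form a randomized algorithm for a type-$(j+1)$ statement. By induction, their expected number is at least $z_{j+1}$ times the probability that this leaf is certified.

Certifying the root requires $n_j$ certified leaves, and outside $\mathcal E$ these are all dead. Summing over dead leaves and averaging over the marks, these operations cost at least $n_jz_{j+1}\Pr[S\setminus\mathcal E]$ in expectation.

The two parts add to at least $z_j(\Pr[\mathcal E]+\Pr[S\setminus\mathcal E])\ge z_j\Pr[S]$. □

An algorithm with finite expected cost of certifying the target succeeds almost surely. Since $\mathrm{OPT}=v_0$ for all marks, every algorithm has ratio at least $z_0/v_0$ for some choice of marks.

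### C.2 Proof of Theorem 5.2

Let $\lambda=2\ln\alpha$, and let $\Lambda>0$ be chosen below. Put $J=\lceil\Lambda/\lambda\rceil$, and let $p_j$ be the largest power of two not exceeding $\alpha^{2j}$. Take the tower with
$$v_J=1,\qquad n_j=2^{g_j}=\frac{p_{j+1}}{p_j},\qquad k_j=g_j+\Big\lceil\frac{\Lambda-\lambda j}{\ln m}\Big\rceil.$$
Since $p_0=1$ and $p_j\ge e^{\lambda j}/2$,
$$z_0=\min\Big\{p_J,\ \min_{j<J}\frac{p_jm^{k_j}}4\Big\}\ge\frac{e^\Lambda}8.$$

The full height is $1+\sum_jk_j\le\Lambda^2/(2\lambda\ln m)+O(\Lambda+1)$. This is at most $H$ if we choose $\Lambda=2\sqrt{H\ln\alpha\ln m}-c$ for a large enough constant $c$. For sufficiently large $H$, this $\Lambda$ is positive.

It remains to bound OPT. Lemma C.1 and $y_j\le1+v_{j+1}/\alpha^2$ give
$$v_j\le n_j\big(v_{j+1}/\alpha^2+(m+2)k_j\big).$$
Put $W_j=p_jv_j/\alpha^{2j}$. Then $W_j\le W_{j+1}+\alpha^2(m+2)k_j$ and $W_J\le1$. Therefore $v_0=W_0=O(H)$, and $z_0/v_0=\Omega(e^\Lambda/H)$. □

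### C.3 Proof of Theorem 5.3

Let $\nu=\log_2m>1$ and $v_J=D$, for a large constant $D\ge\alpha^2$. For $j=J-1,\dots,0$, choose
$$g_j=k_j=\Big\lceil\frac{\log_2(4z_{j+1})}{\nu-1}\Big\rceil.$$
Then $m^{k_j}/4\ge2^{k_j}z_{j+1}$, so $z_j=n_jz_{j+1}\ge D$. Take $D$ large enough that every $n_j$ is at least $2\alpha^2$.

By Lemma C.1 and downward induction, $y_j=v_{j+1}/\alpha^2$ and $v_j\ge2v_{j+1}$. In particular, $\sum_j\alpha^2/v_{j+1}\le2$. The same lemma gives
$$v_j\le\frac{n_jv_{j+1}}{\alpha^2}\Big(1+\frac{\alpha^2(m+1)}{v_{j+1}}\Big).$$
Multiplying these inequalities yields
$$z_0/v_0\ge e^{-2(m+1)}\alpha^{2J}. \tag{C.2}$$

Our choice of $k_j$ also gives $\log_2z_j\le\frac\nu{\nu-1}\log_2z_{j+1}+O(1)$. Since $v_0=O(z_0)$ by (C.2),
$$\ln\mathrm{OPT}=O\Big(\big(\tfrac\nu{\nu-1}\big)^J\Big)=O\big(e^{J/(\nu-1)}\big).$$
Hence $\alpha^{2J}=\Omega\big((\ln\mathrm{OPT})^{2(\nu-1)\ln\alpha}\big)$, and (C.2) is the claimed ratio. Finally, $\mathrm{OPT}\ge2^J$ is unbounded as $J$ grows. □

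### C.4 Proof of Proposition 5.1

Take the tower with $m=2$, $J=H-1$, $g_j=k_j=1$, and $v_J=\alpha^{2J}D$, where $D=\alpha(J+1)$. Lemma C.1 and downward induction give $y_j=v_{j+1}/\alpha^2\ge\alpha^{2j}D$ and $2y_j\le v_j\le2y_j(1+3/D)$. Therefore
$$2^JD\le\mathrm{OPT}\le e^32^JD.$$

In each block, give the live route the score $\alpha X_0^+$ and the dead route the score $X_0^-/\alpha$. Both satisfy (3.2). The dead route has the smaller score, since $X_0^-=1+2\alpha^2y_j<\alpha^2X_0^+$.

Both scores are at least $D/\alpha=J+1$. Value-guided search thus makes at least $J$ calls at each nonterminal statement it visits. It sees and selects the dead route with probability at least $1-2^{-J}$.

Each of the $2^J$ type-$J$ statements is consequently reached with probability at least $1-J2^{-J}\ge1/2$, and then costs at least $v_J$ in expectation. The expected total is at least $2^{J-1}\alpha^{2J}D=\Omega(\alpha^{2H})\,\mathrm{OPT}$. □
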